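# Multi-View ICA with Rough Time Warps: Large Cohorts Attain the Known-Source Noise Exponent for White Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies record the same sources in many subjects, each with its own mixing matrix and its own timing. Multi-view Independent Component Analysis with delays and dilations describes the timing of a source by two parameters, and leaves open the cases of general time warping and of high noise. We treat the two together, for independent white sources with finite fourth moments, observed for $n$ samples in Gaussian noise of variance $\sigma^2$. The warps are unknown and need not be smooth. We assume that their speed is bounded, that views regularly share sampling instants, and that relative lags differ between sources. We give an algorithm, almost linear in $n$, that unmixes and aligns two subjects with the help of the others, which it neither unmixes nor aligns. At fixed accuracy and for fixed $k\ge2$, it succeeds with $\sigma^{2k}$ subjects once $\log n$ is of order $\sigma^{2k/(k-1)}$. With $\sigma^{3\log\sigma}$ subjects, order $\sigma^2$ suffices. For sub-Gaussian sources, we prove that alignment requires $\log n$ of order $\sigma^2/\log^2\sigma$ even if the sources are known, and of order $\sigma^4/\log^2\sigma$ if the number of subjects is bounded. Pooling subjects thus lowers the exponent from 4 to its optimal value 2. The exact exponent for cohorts of polynomial size remains open.

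## Introduction and related works

### Introduction

Multi-view methods rest on the hope that many noisy recordings reveal what a few cannot. In magnetoencephalography, a view is a subject, and the sources reach the sensors through a mixing matrix specific to that subject. Their timing is also specific to the subject. This creates a circular problem: averaging subjects removes noise only after they have been aligned, and noise prevents their alignment.

Heurtebise et al. (2025) introduced Multi-View Independent Component Analysis with Delays and Dilations (MVICAD²), in which each source of each view undergoes an affine change of time. They prove identifiability for non-Gaussian sources that are i.i.d. in time. Their discussion names two directions for future work: robustness to high noise, and the general time warping needed for spontaneous activity.

We study both in the same source model. General warps have exponentially many candidate alignments, so it is not clear that the circle can be broken. We ask how long the recordings must be, and how much a cohort helps. For sub-Gaussian sources, the warps of Assumption 2, fixed accuracy and large $\sigma$, we obtain the following bounds, up to constants.

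| Number of views $m$ | $\log n$ necessary | $\log n$ sufficient |
|---|---|---|
| fixed, at least 3 | $\sigma^4/\log^2\sigma$ | $\sigma^4$ |
| at least $\sigma^{2k}$, with $k\ge2$ fixed | $\sigma^2/\log^2\sigma$ | $\sigma^{2k/(k-1)}$ |
| at least $\sigma^{3\log\sigma}$ | $\sigma^2/\log^2\sigma$ | $\sigma^2$ |

The lower bound in the last two rows holds even for an estimator that is given the noise-free sources. A large cohort, with unknown mixings and unknown warps, is therefore worth as much as the sources themselves, up to a factor $\log^2\sigma$ in $\log n$. Already $\sigma^6$ subjects succeed at recording lengths where every method using a bounded number of them fails.

Section 1 presents the model and the theorems. Section 2 describes the algorithm, and Section 3 discusses limitations. The proofs are in the appendix.

### Related works

MVICA (Richard et al., 2020) and ShICA (Richard et al., 2021) assume synchronous views. MVICAD (Heurtebise et al., 2023) adds delays, and MVICAD² adds dilations. The last two establish identifiability but give no finite-sample guarantee.

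The closest mathematical problem is the detection of a path of elevated mean $\mu$ in a planar array of independent Gaussian variables. Arias-Castro et al. (2008) show that a path with known start is detectable if $\mu^2\log n\to\infty$, and undetectable if $\mu^2\log^2n\,\log\log n\to0$. Chatterjee and Zeitouni (2018) handle an unknown start with polynomial statistics inspired by directed polymers. Our lower bound follows the second-moment scheme of Arias-Castro et al., which uses the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). Their estimate would give only half of our exponents, so we use different weights and count intersections differently.

Our features are gapped subsequence sums (Lodhi et al., 2002), related to iterated-sums signatures (Diehl et al., 2020). Their inner products resemble the chain statistics of Berger and Lacoin (2017). Comparing two sequences through third ones is the consistency step of multiple sequence alignment (Do et al., 2005). Denoising features by principal components before matching is used in electron microscopy (Zhao and Singer, 2014). Our contribution is to show that these ideas, combined, cross the barrier that holds for boundedly many views and reach the known-source exponent.

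Weakly similar sequences have been studied under random models of similarity or deletion (Hwa and Lässig, 1996; Holden et al., 2018). The benefit of many views has been quantified for cyclic shifts (Romanov et al., 2021) and for permutations (Wee et al., 2026). These works consider neither worst-case warps nor unknown mixings.

## 1 Method

**Notation.** We write $[\![m]\!]=\{1,\dots,m\}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The canonical basis of $\mathbb R^p$ is $(e_j)$, and $u^{\otimes k}\in\mathbb R^{p^k}$ is the $k$-th Kronecker power of $u$. Logarithms are natural unless a base is shown.

### 1.1 Model

There are $m\ge3$ views, $p$ sources and $n$ samples per view. We observe

$$
X^i(t)=A^i\big(S^i(t)+N^i(t)\big),\qquad S^i_j(t)=S_j\big(\phi^i_j(t)\big),\qquad i\in[\![m]\!],\ t\in[\![n]\!]. \tag{1}
$$

The invertible matrices $A^i\in\mathbb R^{p\times p}$ and the warps $\phi^i_j:[\![n]\!]\to\mathbb Z$ are deterministic and unknown. We aim to unmix and align two given views, numbered 1 and 2. The other views form the *cohort*.

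**Assumption 1.** The variables $S_j(u)$, for $j\in[\![p]\!]$ and $u\in\mathbb Z$, are independent and centered, with variance 1 and fourth moment at most $\mu_4$. The $N^i_j(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, and are independent of the sources.

Gaussian sources are allowed.

**Assumption 2.** There are an integer $K$ and a number $\theta\in(0,1/2]$ such that:

1. *(Bounded speed.)* All increments $\phi^i_j(t+1)-\phi^i_j(t)$ lie in $[\![K]\!]$.
2. *(Shared samples.)* Each interval $I_j=\bigcap_i[\phi^i_j(1),\phi^i_j(n)]$ has length at least $n/2$. For $a\in\{1,2\}$ and $i\ge3$, any $K$ consecutive integers of $I_j$ contain a common value of $\phi^a_j$ and $\phi^i_j$.
3. *(Distinct lags.)* For $a\in\{1,2\}$, $i\ge3$ and $j\ne j'$, at most $n^{1-\theta}$ times $s$ admit a time $t$ with
$$|\phi^a_j(s)-\phi^i_j(t)|\le n^\theta\quad\text{and}\quad|\phi^a_{j'}(s)-\phi^i_{j'}(t)|\le n^\theta .$$

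For example, let every warp be $\lfloor\psi\rfloor$ for some Lipschitz function $\psi$ with $1\le\psi'\le3/2$. Such a warp skips at most one of any three consecutive integers. The first two conditions then hold with $K=3$ whenever the ranges overlap enough, however irregular $\psi'$ is. Affine functions $\psi$ give delays and dilations.

Some form of the last two conditions is necessary. Views that sample a white source at disjoint times are independent, and two Gaussian sources with identical warps can be rotated into each other.

### 1.2 Recovery

Fix an accuracy $\varepsilon\in(0,1/10]$. A time $s$ is *interior for source $j$* if $\phi^1_j(s)$ lies in $I_j$, at distance at least $\varepsilon n$ from both ends.

An estimator returns matrices $W^1,W^2$ and maps $\hat t_1,\dots,\hat t_p:[\![n]\!]\to[\![n]\!]$. We ask that the following hold for some permutation $\pi$ of $[\![p]\!]$.

- **Unmixing.** For $a=1,2$, we have $\|\sqrt{1+\sigma^2}\,W^aA^a-P^a\|\le\varepsilon$, where the $j$-th row of $P^a$ is $\pm e_{\pi(j)}^\top$.
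- **Alignment.** For all $j$ and all $s$ interior for source $\pi(j)$, we have $|\phi^2_{\pi(j)}(\hat t_j(s))-\phi^1_{\pi(j)}(s)|\le\varepsilon n$.

**Theorem 1 (Recovery).** *There are constants $c_0,C_0>0$, depending only on $p,K,\theta,\mu_4$, with the following property. Let Assumptions 1 and 2 hold, and let $k$ be an integer such that $2\le k\le\sqrt{\log n}$ and*

$$
(c_0\log n)^{k-1}\ \ge\ \varepsilon^{-C_0}\,\sigma^{2k}\Big(1+\frac{\sigma^{2k}}{m}\Big). \tag{2}
$$

*Then the algorithm of Section 2 achieves unmixing and alignment with probability at least $1-\varepsilon$. It uses $n^{1+o(1)}$ arithmetic operations.*

The proof is given in Appendix A.

### 1.3 Lower bound

**Theorem 2 (Lower bound).** *For all $p\ge1$ and $\nu\ge1$ there are $c,n_0,\sigma_0>0$ with the following property. Let $n\ge n_0$ and $\sigma\ge\sigma_0$, and let Assumption 1 hold with all source samples distributed as $S$. Consider either of two cases.*

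*(a) $\mathbb Ee^{S^2/\nu^2}\le2$, and $\log n\,(\log\log n)^2\le c\,\sigma^2(1+\sigma^2/m)$.*

*(b) Either $\mathbb Ee^{S^2/\nu^2}\le2$, or $S$ is symmetric with $\mathbb Ee^{|S|/\nu}\le2$. Moreover $\log n\,(\log\log n)^2\le c\,\sigma^2$, and the estimator is also given the sources.*

*Then every estimator fails alignment at accuracy $1/10$, with probability at least $0.4$, on some instance satisfying Assumption 2 with $K=3$ and $\theta=1/4$. If $S$ is Gaussian and $p\ge2$, the same holds for unmixing.*

The proof is given in Appendix B. Case (b) includes logistic and Laplace sources.

To compare the theorems, fix $p$, a sub-Gaussian source law, $K=3$, $\theta=1/4$ and $\varepsilon=1/10$. Let $n^*(m,\sigma)$ be the smallest length from which on some estimator achieves unmixing and alignment, with probability at least $0.9$, on all instances.

**Corollary 3.** *There are $c,C>0$ such that, for all large $\sigma$ and all $m\ge3$,*

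$$
\frac{c\,\sigma^2}{\log^2\sigma}\Big(1+\frac{\sigma^2}m\Big)\le\log n^*(m,\sigma)\le C\sigma^4 .
$$

*The upper bound improves to $C\sigma^2$ if $m\ge\sigma^{3\log\sigma}$. For fixed $k\ge2$ and $\sigma$ large in terms of $k$, it improves to $C\sigma^{2k/(k-1)}$ if $m\ge\sigma^{2k}$.*

## 2 Features and algorithm

The algorithm is given $k$, $\varepsilon$ and the constants of the assumptions. It sets

$$
b=2K,\qquad \ell=\lfloor n^\theta/b\rfloor,\qquad L=\lfloor\tfrac\theta2\log_bn\rfloor,\qquad D=L^{k-1},\qquad J=\lceil3K/\varepsilon\rceil,
$$

$$
n_s=\lfloor n/(J\ell)\rfloor,\qquad H=n_s\ell,\qquad q=Jp^k,\qquad m_0=\min(m-2,D),\qquad R=\lceil C_1^k\varepsilon^{-C_1}\rceil,
$$

where $C_1$ is a large constant. It uses only the cohort views $3,\dots,m_0+2$.

### 2.1 Features

Cut the time axis into $J$ consecutive *blocks* of length $H$, and discard the fewer than $J\ell$ remaining samples. Cut each block into $n_s$ *segments* of length $\ell$.

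For a segment $e$ and $\mathbf h\in[\![L]\!]^{k-1}$, let $\mathcal P_{\mathbf h}(e)$ be the set of tuples $t_1<\dots<t_k$ in $e$ such that

$$
b^{h_l-1}\le t_{l+1}-t_l<b^{h_l}\qquad\text{for all } l<k.
$$

For a signal $Y:[\![n]\!]\to\mathbb R^p$, a multi-index $\mathbf j\in[\![p]\!]^k$ and a block $B$, define

$$
f_e(Y)_{\mathbf h,\mathbf j}=\frac1{\sqrt{|\mathcal P_{\mathbf h}(e)|}}\sum_{\mathbf t\in\mathcal P_{\mathbf h}(e)}\prod_{l=1}^kY_{j_l}(t_l),\qquad
F(Y)_{\mathbf h,(B,\mathbf j)}=\frac1{\sqrt{n_s}}\sum_{e\subset B}f_e(Y)_{\mathbf h,\mathbf j}.
$$

Thus $F(Y)$ is a $D\times q$ matrix. The features retain only the order of magnitude of each gap, which a warp of bounded speed largely preserves.

Whiten each view with $\hat\Sigma_i=\frac1n\sum_tX^i(t)X^i(t)^\top$, and compute $\hat F^i=F(\hat\Sigma_i^{-1/2}X^i)$. If some $\hat\Sigma_i$ is singular, return an arbitrary answer.

### 2.2 Denoising with the cohort

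Let $M$ be a best approximation of rank at most $R$ to $\sum_{i=3}^{m_0+2}\hat F^i(\hat F^i)^\top$. This sum is unchanged if a view is rotated or its blocks are reordered, so it requires neither unmixing nor alignment. Set

$$
T=(\hat F^1)^\top M\,\hat F^2 .
$$

Write $T(B,B')$ for the $p^k\times p^k$ submatrices of $T$, and let $\bar T=\sum_{B,B'}T(B,B')$.

The reason for this step is as follows. Each feature has a signal-to-noise ratio of about $\lambda=(1+\sigma^2)^{-k}$. Correlating two noisy feature vectors directly requires $\lambda^2D\gg1$. Projecting them first on a space of small dimension that retains the shared signal requires only $\lambda D\gg1$. The cohort supplies such a space.

### 2.3 Unmixing and alignment

1. Let $Q^1$ and $Q^2$ be the projectors on the $p$ leading left and right singular vectors of $\bar T$.
2. For $a=1,2$, choose $U^a=(u^a_1,\dots,u^a_p)$ in a $1/R$-net of the orthogonal group so as to maximize $\sum_j\|Q^a(u^a_j)^{\otimes k}\|^2$.
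3. Match $u^1_j$ with the column $u^2_l$ that maximizes $|\langle(u^1_j)^{\otimes k},\bar T(u^2_l)^{\otimes k}\rangle|$. Reorder $U^2$ accordingly if this is a bijection. Return $W^a=(U^a)^\top\hat\Sigma_a^{-1/2}$.
4. For $s\in B$, return as $\hat t_j(s)$ any point of the block $B'$ that maximizes $|\langle(u^1_j)^{\otimes k},T(B,B')(u^2_j)^{\otimes k}\rangle|$. For discarded $s$, return any value.

### 2.4 Differences with MVICAD²

MVICAD² compares each view with the average of the aligned sources, and optimizes a non-convex loss. It also compares smoothed envelopes, which tolerate timing errors better than raw signals do. Our features play the role of these envelopes, but there are of order $(\log n)^{k-1}$ of them for fixed $k$. No aligned average is formed, and no initial alignment is needed.

## 3 Discussion

For $m=\sigma^\alpha$ with fixed $\alpha>0$, our bounds do not match. Theorem 1 improves on the exponent 4 only when $\alpha>4$, whereas Theorem 2 allows an improvement for every $\alpha>0$. The lower bound treats the cohort as already aligned, and may lose at that step.

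The guarantee concerns one given pair of views at a time. It recovers their mixing matrices and their relative warps to within $\varepsilon n$, but not individual source samples. The sources are white, as in the identifiability theorem of MVICAD². Colored sources can carry timing information within a single view, and our theorems do not cover them. Finally, the constants are not optimized and we report no experiments.

## Conclusion

For white sub-Gaussian sources and warps satisfying Assumption 2, unmixing and alignment are possible at every noise level. The required recording length is $\exp(\sigma^{4+o(1)})$ with a bounded number of subjects, and $\exp(\sigma^{2+o(1)})$ with at least $\sigma^{3\log\sigma}$ of them. The second exponent is attained in almost linear time, and knowing the sources would not improve it.

# Appendix

Appendices A, B and C prove Theorem 1, Theorem 2 and Corollary 3 respectively.

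## A Recovery proof

### A.1 Conventions and tools

The constants $c,C$ depend only on $p,K,\theta,\mu_4$. We write $x\lesssim y$ for $x\le C^k\varepsilon^{-C}y$. In particular $q\lesssim1$. The hidden constants do not depend on $C_1$, which is chosen after them. We then set $C_0=2C_1$ and choose $c_0$ last.

Condition (2) forces $\log n\ge1/c_0$, so $n$ is as large as we need. Put

$$
\lambda=(1+\sigma^2)^{-k},\qquad\omega=\frac1{\lambda D}+\frac1{m_0\lambda^2D}.
$$

Since $D\ge(c\log n)^{k-1}$ and $1/\lambda\le(2\sigma^2)^k$, condition (2) gives

$$
\frac1{\lambda D}+\frac1{(m-2)\lambda^2D}\le3\cdot4^k(c_0/c)^{k-1}\varepsilon^{C_0}.
$$

If $m_0=D$, the second term of $\omega$ is the square of the first. In both cases, a small enough $c_0$ ensures

$$
\omega\le R^{-2}. \tag{3}
$$

Because $k\le\sqrt{\log n}$, the quantities $D,m_0,q,R,C^k,1/\varepsilon,1/\lambda$ are all $n^{o(1)}$, uniformly. Each feature is computed by $k$ passes of running sums, and the net has $R^{O(p^2)}$ points. This gives the operation count.

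We use four standard facts.

**(F1)** Let $P$ be a multilinear polynomial of degree at most $k$ in independent centered variables with variance 1 and bounded fourth moments. Then $\mathbb EP^4\le C^k(\mathbb EP^2)^2$ (Mossel et al., 2010, Section 3).

**(F2)** A $D\times d$ standard Gaussian matrix $E$ satisfies $\mathbb E\|E^\top E-DI\|\le C(\sqrt{Dd}+d)$ (Vershynin, 2018, Theorem 4.6.1).

**(F3)** Suppose that a matrix of rank $p$, whose nonzero singular values are at least $d$, is perturbed by $\eta$ in norm. Then the projectors on its $p$ leading left and right singular vectors move by at most $C\eta/d$ (Wedin, 1972).

**(F4)** Let $\xi_e\in\mathbb R^d$ be independent and centered, with $\beta=\sum_e\mathbb E\|\xi_e\|^3$. Then $\sum_e\xi_e$ can be coupled with a centered Gaussian vector of the same covariance at expected distance at most $C(d\beta)^{1/3}$.

To see (F4), convolve a 1-Lipschitz function with $\mathcal N(0,\tau^2I)$. This changes it by at most $\tau\sqrt d$ and bounds its third directional derivatives by $2\tau^{-2}$. Lindeberg's replacement then costs $C\beta\tau^{-2}$. Optimize $\tau$ and apply Kantorovich duality.

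### A.2 Noise-free features

Let $V^i=F(S^i)$. The entries of $S^i$ are independent, and distinct entries of $V^i$ use disjoint sets of monomials. The entries of $V^i$ are therefore centered and orthonormal.

For $a\in\{1,2\}$ and a cohort view $i$, let $g^{ia}_j(B'',B)$ be the entry of $\mathbb E[(V^i)^\top V^a]/D$ in row $(B'',(j,\dots,j))$ and column $(B,(j,\dots,j))$. It is a normalized count of common monomials, and it lies in $[0,1]$. Define a $q\times q$ matrix $G^{ia}$ and numbers $d_j$ by

$$
G^{ia}(B'',B)=\sum_jg^{ia}_j(B'',B)\,e_j^{\otimes k}(e_j^{\otimes k})^\top,\qquad
d_j(B,B')=\frac1{m_0}\sum_{i=3}^{m_0+2}\sum_{B''}g^{i1}_j(B'',B)\,g^{i2}_j(B'',B').
$$

**Lemma 4.**

*(a) $\mathbb E\|(V^i)^\top V^a-DG^{ia}\|_F^2\le4q^2D$.*

*(b) If $d_j(B,B')>0$, then $|\phi^1_j(s)-\phi^2_j(t)|\le\varepsilon n$ for all $s\in B$ and $t\in B'$.*

*(c) If $s$ is interior for source $j$, then $s$ lies in a block $B$, and $d_j(B,B')\ge d_0:=(4b^k)^{-2}$ for some $B'$.*

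*Proof.* (a) Call a segment of view $a$ and a segment of view $i$ *adjacent* if they share a source sample. By bounded speed, each segment has at most $p(K+1)$ neighbors.

We first bound the mean of the entries that $G^{ia}$ sets to zero. A common monomial contributing to such an entry involves two sources $j\ne j'$. It comes from two segments that share samples of both. Since $2K\ell\le n^\theta$, all times in the segment of view $a$ are then exceptional in the sense of Assumption 2.3. There are at most $Cn^{1-\theta}/\ell$ such pairs of segments. By Cauchy–Schwarz, each contributes at most $D/n_s$. The mean is thus at most $CDJn^{-\theta}\le1$.

Next, let $x,y\in\mathbb R^D$ be columns of $V^i$ and $V^a$, and let $\Gamma=\mathbb Exy^\top$. Both vectors have identity covariance, so $\|\Gamma\|\le1$ and

$$
\operatorname{Var}\langle x,y\rangle=D+\operatorname{tr}(\Gamma^2)+\sum_{\mathbf h,\mathbf h'}\operatorname{cum}(x_{\mathbf h},y_{\mathbf h},x_{\mathbf h'},y_{\mathbf h'}).
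$$

Expand each cumulant over quadruples of segments. Only connected quadruples contribute, and there are at most $Cn_s$ of them. By (F1), each contributes at most $C^k/n_s^2$. The last sum is therefore at most $C^kD^2/n_s\le1$. The variance is at most $3D$, which proves (a).

(b) Some block of a cohort view shares a sample of source $j$ with $B$ and one with $B'$. Each of the three blocks spans at most $KH$ units of source time, and $3KH\le\varepsilon n$.

(c) Discarded samples have source time at least $\max I_j-KJ\ell$, and $KJ\ell=o(\varepsilon n)$. So $s$ lies in a block $B$.

Consider the $H$ consecutive integers starting at $\phi^1_j(\min B)$. They are within $\varepsilon n/3$ of $\phi^1_j(s)$. Hence they lie in $I_j$ and correspond to no discarded sample. View 1 visits them only during $B$, and any other view visits them during at most two blocks. We can therefore choose a subinterval of at least $H/2$ integers that view 2 visits during a single block $B'$. For each cohort view $i$, we can then choose a further subinterval $U$ of at least $H/4$ integers that view $i$ visits during a single block $B''$.

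Fix $a\in\{1,2\}$ and $\mathbf h$. List in increasing order the common values of $\phi^a_j$ and $\phi^i_j$ in $U$. There are at least $H/(4K)-1$ of them, and consecutive ones differ by at most $K$. Choose a first value that is not among the last $kb^L$ of the list, nor among the last $kb^L$ positions of a segment in either view. Since $kb^L=o(\ell)$, at least $H/(8K)$ choices remain.

For $l=1,\dots,k-1$, advance in the list by any number $z\in[b^{h_l-1},2b^{h_l-1})$ of steps. In both views, the resulting gap lies in $[z,Kz]\subset[b^{h_l-1},b^{h_l})$, and the tuple stays in one segment. This gives at least $\frac H{8K}\prod_lb^{h_l-1}$ common monomials.

The normalization is $n_s|\mathcal P_{\mathbf h}(e)|\le H\prod_lb^{h_l}$. So both $g^{i1}_j(B'',B)$ and $g^{i2}_j(B'',B')$ are at least $1/(4b^k)$. Averaging over $i$ proves (c). ∎

### A.3 Gaussian approximation of the feature noise

Let $Z^i=(S^i+N^i)/\sqrt{1+\sigma^2}$, and let $\hat C_i=\frac1n\sum_tZ^i(t)Z^i(t)^\top$. The matrix

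$$
O^i=\sqrt{1+\sigma^2}\;\hat\Sigma_i^{-1/2}A^i\hat C_i^{1/2}
$$

is orthogonal, and the whitened view equals $O^i\hat C_i^{-1/2}Z^i$. With $F^i=F(\hat C_i^{-1/2}Z^i)$, multilinearity gives

$$
\hat F^i=F^i\,\big(I_J\otimes(O^i)^{\otimes k}\big)^\top. \tag{4}
$$

**Lemma 5.** *On an extension of the probability space, for $i\le m_0+2$,*

$$
F^i=\sqrt\lambda\,V^i+\sqrt{1-\lambda}\,E^i+\Delta^i .
$$

*The $E^i$ are independent standard Gaussian matrices, jointly independent of the sources. Each $E^i$ is independent of the sources and the other views taken together. With probability at least $1-n^{-1/40}$, we have $\sum_i\|\Delta^i\|\le n^{-1/20}$ and $\max_i\|\hat C_i-I\|\le n^{-1/4}$.*

*Proof.* Fix a view and a block, and let $\xi_e=f_e(Z^i)-\sqrt\lambda f_e(S^i)$, a vector of dimension $d=Dp^k$. By multilinearity, $\sqrt\lambda f_e(S^i)$ is the conditional mean of $f_e(Z^i)$ given the sources. The $\xi_e$ are thus conditionally independent and centered.

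Their conditional covariances $\Gamma_e$ depend on disjoint sets of source samples. They are therefore independent, with mean $(1-\lambda)I$. Let $\bar\Gamma$ be their average. By (F1),

$$
\mathbb E\|\bar\Gamma-(1-\lambda)I\|_F\le C^kd\,n_s^{-1/2},\qquad\sum_e\mathbb E\|n_s^{-1/2}\xi_e\|^3\le C^kd^{3/2}n_s^{-1/2}.
$$

Conditionally on the sources, (F4) couples $n_s^{-1/2}\sum_e\xi_e$ with $\bar\Gamma^{1/2}z$, where $z$ is standard Gaussian. Since $\lambda\le1/4$,

$$
\|\bar\Gamma^{1/2}-\sqrt{1-\lambda}\,I\|_F\le2\|\bar\Gamma-(1-\lambda)I\|_F .
$$

As $n_s\ge n^{1/2-o(1)}$, the expected distance from $n_s^{-1/2}\sum_e\xi_e$ to $\sqrt{1-\lambda}\,z$ is at most $n^{-1/12+o(1)}$.

Perform these couplings independently across views and blocks, given the sources. The conditional law of the vectors $z$ does not depend on the sources, which gives the independence claims.

It remains to account for whitening. Chebyshev's inequality gives $\|\hat C_i-I\|\le n^{-1/4}$ and $\|F(Z^i)\|_F\le n^{1/8}$ for all $i$, except with probability $n^{-1/4+o(1)}$. On this event, $\|F^i-F(Z^i)\|\le Ckn^{-1/8}$. Markov's inequality for the sum of the coupling errors completes the proof. ∎

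### A.4 Effect of the truncation

Let $o^a_j$ be the columns of $O^a$.

**Lemma 6.** *With probability at least $1-\varepsilon$, the event of Lemma 5 holds and, for all $B,B'$,*

$$
\Big\|\frac{T(B,B')}{m_0\lambda^2D^2}-\sum_jd_j(B,B')\,(o^1_j)^{\otimes k}\big((o^2_j)^{\otimes k}\big)^\top\Big\|\lesssim R^{-1/2}.
$$

*Proof.* Let $\mathbf F,\mathbf V,\mathbf E$ be the $D\times m_0q$ matrices obtained by concatenating the $F^i,V^i,E^i$ of the cohort. By (4), $M=\mathbf F\Pi\mathbf F^\top$, where $\Pi$ projects on $R$ leading eigenvectors of $\mathbf F^\top\mathbf F$. We take $\Pi=I$ if $R\ge m_0q$. Let $\mathbf G^a$ be the vertical stack of the $G^{ia}$.

Apply Markov's inequality a bounded number of times, using (F2) and Lemma 4(a). With probability at least $1-\varepsilon$, the event of Lemma 5 and the following bounds hold for $a=1,2$:

$$
\|\mathbf V\|_F^2\lesssim m_0D,\qquad\|V^a\|_F^2\lesssim D,\qquad\|\mathbf E^\top\mathbf E-DI\|\lesssim\sqrt{m_0D}+m_0,\qquad\|\mathbf E^\top\mathbf V\|\lesssim m_0\sqrt D,
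$$

$$
\|\mathbf E^\top V^a\|\lesssim\sqrt{m_0D},\qquad\|\mathbf V^\top V^a-D\mathbf G^a\|\lesssim\sqrt{m_0D},\qquad\|\Pi\mathbf F^\top E^a\|\lesssim\sqrt R\,\|\mathbf F\| .
$$

The last bound is where the truncation matters. Since $E^a$ is independent of the cohort, the conditional mean of $\|\Pi\mathbf F^\top E^a\|_F^2$ is $q\|\mathbf F\Pi\|_F^2\le qR\|\mathbf F\|^2$.

In the expansions below, the terms containing some $\Delta^i$ have total norm at most 1, because their other factors are $n^{o(1)}$. First,

$$
\mathbf F^\top\mathbf F=(1-\lambda)DI+\lambda\mathbf V^\top\mathbf V+\mathcal E,\qquad
\|\mathcal E\|\lesssim\sqrt{m_0D}+m_0+m_0\sqrt{\lambda D}\lesssim m_0\lambda D\sqrt\omega .
$$

It follows that $\|\mathbf F\|^2\lesssim D+m_0\lambda D=m_0\lambda^2D^2\omega$.

The $(R+1)$-th eigenvalue of $\mathbf V^\top\mathbf V$ is at most $\|\mathbf V\|_F^2/R$. Weyl's inequality and (3) then give

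$$
\lambda\|\mathbf V(I-\Pi)\|^2\le\lambda\|\mathbf V\|_F^2/R+2\|\mathcal E\|\lesssim m_0\lambda D/R .
$$

Up to the terms containing some $\Delta^i$,

$$
\begin{aligned}
\Pi\mathbf F^\top F^a-\lambda D\mathbf G^a={}&\lambda(\mathbf V^\top V^a-D\mathbf G^a)-\lambda(I-\Pi)\mathbf V^\top V^a\\
&+\sqrt{\lambda(1-\lambda)}\,\Pi\mathbf E^\top V^a+\sqrt{1-\lambda}\,\Pi\mathbf F^\top E^a .
\end{aligned}
$$

After division by $\lambda D\sqrt{m_0}$, the four terms have norms $\lesssim D^{-1/2}$, $R^{-1/2}$, $(\lambda D)^{-1/2}$ and $\sqrt{R\omega}$ respectively. The omitted terms contribute at most $\omega$. By (3), all are $\lesssim R^{-1/2}$.

Finally, $(F^1)^\top MF^2=(\Pi\mathbf F^\top F^1)^\top(\Pi\mathbf F^\top F^2)$ and $\|\mathbf G^a\|\le q\sqrt{m_0}$. Hence

$$
\Big\|\frac{(F^1)^\top MF^2}{m_0\lambda^2D^2}-\frac{(\mathbf G^1)^\top\mathbf G^2}{m_0}\Big\|\lesssim R^{-1/2}.
$$

The definition of $d_j$ and (4) give the claim. ∎

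### A.5 End of the proof of Theorem 1

Work on the event of Lemma 6. Divide $T$ by $m_0\lambda^2D^2$, which does not affect the algorithm.

Each source has an interior time, so Lemma 4(c) gives $\sum_{B,B'}d_j(B,B')\ge d_0$. Also $1/d_0\lesssim1$ and $0\le d_j\le J$. By (F3), $Q^a$ is at distance $\lesssim R^{-1/2}$ from the projector $Q^a_0$ on the span of the $(o^a_l)^{\otimes k}$.

For a unit vector $u$, since $k\ge2$,

$$
\|Q^a_0u^{\otimes k}\|^2=\sum_l\langle u,o^a_l\rangle^{2k}\le\max_l\langle u,o^a_l\rangle^2 .
$$

Comparing $U^a$ with the point of the net closest to $O^a$ yields

$$
\sum_j\Big(1-\max_l\langle u^a_j,o^a_l\rangle^2\Big)\lesssim R^{-1/2}.
$$

So each $u^a_j$ is at distance $\lesssim R^{-1/4}$ from some $\pm o^a_{\pi_a(j)}$. For $C_1$ large, orthogonality makes $\pi_a$ a permutation.

Consequently, the score of the pair $(j,l)$ in step 3 equals

$$
\mathbf 1\{\pi_1(j)=\pi_2(l)\}\sum_{B,B'}d_{\pi_1(j)}(B,B')
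$$

up to an error $\lesssim R^{-1/4}$. For $C_1$ large this error is below $d_0/3$. The matching is then correct, and after reordering $\pi_1=\pi_2=:\pi$. Since

$$
\sqrt{1+\sigma^2}\,W^aA^a=(U^a)^\top O^a\hat C_a^{-1/2},
$$

unmixing holds for $C_1$ large.

Likewise, the score in step 4 is within $d_0/3$ of $d_{\pi(j)}(B,B')$. If $s\in B$ is interior for source $\pi(j)$, Lemma 4(c) shows that the maximizer $B'$ has $d_{\pi(j)}(B,B')>0$. Lemma 4(b) then gives alignment. ∎

## B Lower bound proof

### B.1 Warps that rarely agree

**Lemma 7.** *Let $\gamma>0$, $L_0=\lfloor\log_2n\rfloor+1$ and $L_1=1+\log_2L_0$. There is a random $\gamma$-Lipschitz function $f$ on $[0,n]$, with $f(0)=0$, that has the following property. If $\tilde f$ is an independent copy and $\mathcal Z=\#\{t\in[\![n]\!]:|f(t)-\tilde f(t)|<1\}$, then for all $r\ge1$,*

$$
\mathbb E\binom{\mathcal Z}r\le\big(128L_0L_1^2/\gamma\big)^r .
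$$

*Proof.* **Construction.** For $h\in[\![L_0]\!]$, let $2^{v(h)}$ be the largest power of 2 dividing $h$, and put $w_h=\gamma2^{v(h)}/(L_0L_1)$. Each value of $v$ contributes at most $\gamma/L_1$ to the sum of the weights, so $\sum_hw_h\le\gamma$. Any $\delta$ consecutive integers contain a multiple of a power of 2 larger than $\delta/2$. Hence

$$
\text{any $\delta$ consecutive levels contain one with } w_h\ge\frac{\gamma\delta}{2L_0L_1}. \tag{5}
$$

The *cells of level $h$* are the intervals $[z2^{h-2},(z+1)2^{h-2})$, $z\in\mathbb Z$, that meet $[0,n]$. Give each cell $Q$, of level $h(Q)$, an independent variable $\zeta_Q$ uniform on $[-1,1]$. Set

$$
f(t)=\sum_Qw_{h(Q)}\,\zeta_Q\,|Q\cap[0,t]| .
$$

This function is $\gamma$-Lipschitz.

Fix integers $0=t_0<t_1<\dots<t_r\le n$. Let $G_i=[t_{i-1},t_i)$, with length $g_i$. Define its level $\kappa_i\in[\![L_0]\!]$ by $2^{\kappa_i-1}\le g_i<2^{\kappa_i}$. The increment of $f$ over $G_i$ is $\langle x_i,\zeta\rangle$, where $x_i=(w_{h(Q)}|Q\cap G_i|)_Q$.

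**A tree on the gaps.** Order the gaps by length, breaking ties by index. For each $i$, consider the nearest larger gap on its left and the nearest larger gap on its right, when they exist. Call them its *guards*, and call the smaller guard its *parent*. This defines the Cartesian tree of the sequence. It is a binary tree whose vertices are labeled from left to right, so there are at most $4^r$ possibilities.

Let $\kappa_i^+$ be the level of the parent, with $\kappa_i^+=L_0$ for the root. Put $\delta_i=\kappa^+_i-\kappa_i+1\ge1$.

**Each increment has its own randomness.** By (5), choose $h\in[\kappa_i,\kappa^+_i]$ with $w_h\ge\gamma\delta_i/(2L_0L_1)$. Cells of level $h$ are longer than $g_i/4$. The gap $G_i$ either contains one of them or meets at most two. So some cell $Q$ of level $h$ has $|Q\cap G_i|\ge g_i/4$.

Each guard $G$ has length at least $2|Q|$. It therefore contains a full cell $Q_G$ of level $h$, and $Q$ meets no larger gap other than the guards. With $e_Q$ the coordinate vector of a cell, set

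$$
y=e_Q-\sum_{\text{guards }G}\frac{|Q\cap G|}{|Q|}\,e_{Q_G}.
$$

Then $y$ is orthogonal to $x_{i'}$ for every larger gap $i'$. Moreover $\|y\|\le\sqrt2$ and $\langle x_i,y\rangle\ge w_hg_i/4$. The distance from $x_i$ to the span of these $x_{i'}$ is thus at least

$$
\eta_i=\frac{\gamma\,\delta_i\,g_i}{8\sqrt2\,L_0L_1}.
$$

By Gram–Schmidt, the Gram determinant of $x_1,\dots,x_r$ is at least $\prod_i\eta_i^2$.

**Probability of $r$ agreements.** Ball (1989) proved that central sections of codimension $r$ of a unit cube have volume at most $2^{r/2}$. By Brunn's theorem, the same holds for all sections. The orthogonal projection of $\zeta$ on any $r$-dimensional subspace therefore has density at most $2^{-r/2}$. It follows that $(\langle x_i,\zeta\rangle)_i$ has density at most $\prod_i(\sqrt2\,\eta_i)^{-1}$.

Given $\tilde f$, the event that $|f(t_i)-\tilde f(t_i)|<1$ for all $i$ confines each increment to an interval of length 4. Its probability is at most

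$$
\prod_{i=1}^r\frac{32L_0L_1}{\gamma\,g_i\,\delta_i}.
$$

**Summation.** Fix the tree and sum over the $g_i$, from the leaves to the root. The sum of $1/g$ over the integers of one level is at most 1. So, whatever the level of the parent, the sum of $1/(g_i\delta_i)$ is at most $\sum_{\delta\le L_0}1/\delta\le L_1$. Summing over the at most $4^r$ trees proves the lemma. ∎

### B.2 Information in one sample

Let $\chi(Y,X)$ be the $\chi^2$-divergence of the law of $(Y,X)$ from the product of its marginals.

**Lemma 8.** *Let $S$ be centered with $\mathbb ES^2\le1$, and put $\Psi(\alpha)=\mathbb Ee^{\alpha S^2}-1$. Let $X$ and $Y$ be observations of $S$ in independent Gaussian noises of variances $1/\alpha$ and $1/\beta$. Then*

$$
\chi(S,X)\le e^{\alpha/2}\,\Psi(\alpha),\qquad\chi(Y,X)\le e^{(\alpha+\beta)/2}\,\Psi(\alpha)\Psi(\beta).
$$

*Proof.* Let $\mathbb E_0$ integrate $x$ and $y$ against the laws of the two noises. Put $l_\alpha=e^{\alpha Sx-\alpha S^2/2}$ and $l_\beta=e^{\beta Sy-\beta S^2/2}$. Then

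$$
\chi(S,X)=\mathbb E_0\frac{\operatorname{Var}_Sl_\alpha}{\mathbb E_Sl_\alpha},\qquad
\chi(Y,X)=\mathbb E_0\frac{\operatorname{Cov}_S(l_\alpha,l_\beta)^2}{\mathbb E_Sl_\alpha\,\mathbb E_Sl_\beta}.
$$

Jensen's inequality gives $\mathbb E_Sl_\alpha\ge e^{-\alpha/2}$. Also $\mathbb E_0\operatorname{Var}_Sl_\alpha\le\mathbb E_S\mathbb E_0l_\alpha^2-1=\Psi(\alpha)$. The same bounds hold for $\beta$. Cauchy–Schwarz for the covariance concludes. ∎

### B.3 Proof of Theorem 2

**Instances.** Let $\gamma=1/(100p)$ and $\tau_j=\lfloor jn/(20p)\rfloor$. Draw $f_1,\dots,f_p$ independently from Lemma 7. For $\iota\in\{0,1\}$, take all $A^i=I$ and

$$
\phi^1_j(t)=t+\tau_j,\qquad\phi^2_j(t)=\lfloor\tfrac54t+f_j(t)\rfloor+\tau_j+\iota\lfloor n/4\rfloor,\qquad\phi^i_j(t)=t\quad(i\ge3).
$$

For large $n$, all values lie in $[\![2n]\!]$, and $I_j\supset[0.31n,n]$. All slopes before rounding lie in $[1,3/2]$. For $a\in\{1,2\}$ and $j\ne j'$, we have $|\phi^a_j(s)-\phi^a_{j'}(s)|\ge0.03n/p-2$ for all $s$. So every draw satisfies Assumption 2 with $K=3$ and $\theta=1/4$.

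The time $s=\lfloor n/2\rfloor$ is interior for every source. Whatever the permutation, alignment at accuracy $1/10$ implies

$$
\big|\tfrac54\hat t_1(s)+\iota n/4-n/2\big|\le0.11n+3<n/8 .
$$

A successful alignment therefore determines $\iota$.

**Reduction to one reference signal.** Give each of the $m-1$ views other than view 2 a noisy copy of every source sample in $[\![2n]\!]$. Let $Y_j(u)$ be the average of the copies of $S_j(u)$. The deviations from this average are independent of the sources, of $Y$ and of view 2. The data can thus be simulated from $(Y,X^2)$ without knowing $\iota$. The same is true if we take $Y=S$.

Put $\alpha=\sigma^{-2}$ and $\beta=(m-1)\sigma^{-2}$. Let $\chi$ be the divergence of Lemma 8 between $Y_j(u)$ and a noisy copy of $S_j(u)$ in view 2. For a sub-Gaussian law, Jensen's inequality gives $\Psi(x)\le2^{x\nu^2}-1\le x\nu^2$ whenever $x\le\nu^{-2}$.

In case (a), use the average if $\beta\le\nu^{-2}$, and use $Y=S$ otherwise. Lemma 8 gives

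$$
\chi\le C\min(\sigma^{-2},m\sigma^{-4})\le\frac{2C}{\sigma^2(1+\sigma^2/m)} .
$$

In case (b), use $Y=S$. For a sub-Gaussian law, $\chi\le C\sigma^{-2}$. For a symmetric law with $\mathbb Ee^{|S|/\nu}\le2$, first condition every source sample on $|S|\le3\nu\log n$. This changes the law of the sources and the data by at most $4p/n^2$ in total variation. The new source law is centered, with variance at most 1. For $c$ small it satisfies $\alpha S^2\le|S|/(2\nu)$, so

$$
\Psi(\alpha)\le\alpha\,\mathbb E\big[S^2e^{|S|/(2\nu)}\big]\le C\alpha .
$$

Again $\chi\le C\sigma^{-2}$.

In all cases, $x=128\chi L_0L_1^2/\gamma$ can be made as small as we wish by the choice of $c$.

**Second moment.** Let $\mathbb Q$ be the product of the laws of $Y$ and $X^2$. It depends neither on $\iota$ nor on the warps. Let $\Lambda$ be the density of one matched pair with respect to the product of its marginals. It integrates to 1 in either variable, and $\mathbb E_{\mathbb Q}\Lambda^2=1+\chi$.

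For source $j$ with warp $\phi$ in view 2, the likelihood ratio is

$$
\mathcal L_\phi=\prod_t\Lambda\big(Y_j(\phi(t)),X^2_j(t)\big).
$$

Two warps $\phi,\tilde\phi$ define two matchings between view times and source times. Their union consists of double edges, paths and longer cycles.

There are in fact no longer cycles. Let $t$ be the first view time in such a cycle, and suppose by symmetry that $\phi(t)<\tilde\phi(t)$. Then $\phi(t)=\tilde\phi(t')$ for some $t'$ in the cycle. Monotonicity forces $t'<t$, a contradiction.

Each path integrates to 1, starting from an end. Hence

$$
\mathbb E_{\mathbb Q}\mathcal L_\phi\mathcal L_{\tilde\phi}=(1+\chi)^{\#\{t:\,\phi(t)=\tilde\phi(t)\}}\le(1+\chi)^{\mathcal Z}.
$$

By Lemma 7, $\mathbb E(1+\chi)^{\mathcal Z}=\sum_{r\ge0}\chi^r\,\mathbb E\binom{\mathcal Z}r\le(1-x)^{-1}$. The $p$ sources and their warps are independent. So the law of $(Y,X^2)$, averaged over the warps, is within total variation

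$$
\tfrac12\sqrt{(1-x)^{-p}-1}\le0.05
$$

of $\mathbb Q$, for each $\iota$ and for $c$ small.

**Conclusion.** Including the truncation error, the two values of $\iota$ give laws at distance at most $0.2$. Any guess of $\iota$ is therefore wrong with probability at least $0.4$ under one of them, and hence for one choice of the warps. This proves the claim on alignment.

Now let the sources be Gaussian and $p\ge2$. Keep $\iota=0$, and compare $A^2=I$ with $A^2=O$, the rotation by $45^\circ$ in the first two coordinates. Rotating $X^2$ leaves $\mathbb Q$ invariant, so the two laws are again at distance at most $0.2$.

If one matrix $W^2$ achieved unmixing in both cases, then $\|PO-P'\|\le0.2$ for two signed permutation matrices $P,P'$. This is impossible, because $PO$ has an entry of modulus $1/\sqrt2$. The same testing argument applies. ∎

## C Proof of Corollary 3

For the lower bound, apply Theorem 2(a) to the largest $n$ such that

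$$
\log n\le c'\sigma^2(1+\sigma^2/m)/\log^2\sigma .
$$

For large $\sigma$, we have $n\ge n_0$ and $\log\log n\le5\log\sigma$. The hypothesis of the theorem then holds if $c'$ is small, so $n^*>n$.

For the upper bounds, take the $(k-1)$-th root of (2). It holds for every $m\ge3$ once $\log n\ge C\sigma^{4k/(k-1)}$. It holds for $m\ge\sigma^{2k}$ once $\log n\ge C\sigma^{2k/(k-1)}$. This proves the claim for fixed $k$.

For the other two claims, take $k=\lceil\log\sigma\rceil+1$. Then $\sigma^{k/(k-1)}\le e\sigma$, and $2k\le3\log\sigma$ for large $\sigma$. In all cases $k\le\sqrt{\log n}$ for large $\sigma$, so Theorem 1 applies. ∎
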